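\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A short proof of polynomial recurrence\\ for a reliability system with a warm reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of Veretennikov's recurrence theorem for a system of two dependent repairable elements. The switching intensity of each element is bounded above and is at least $\gamma/(1+x)$, where $x$ is the time since its last switch. For $\gamma>2m\ge2$, one supermartingale bounds the $m$-th moment of the time needed for the sum of the two elapsed times to fall to any given positive level or below. Existence and uniqueness of the stationary distribution for $\gamma>2$ are proved directly.
\end{abstract}

\section{Introduction}

Two elements of a system alternate between work and repair. The intensity with which either of them switches may depend on the regimes of both and on how long both have been in these regimes. The question is how soon the two elapsed times become small simultaneously, and whether the system has a stationary distribution. For intensities bounded away from zero and infinity, Zverkina \cite{Zv} obtained exponential convergence to stationarity. Veretennikov \cite[Theorem 1]{Ver} allowed the intensities to decay like $\gamma/(1+x)$ and obtained polynomial moment bounds for hitting times, together with a unique stationary distribution for $\gamma>2$. The later note \cite{Zv2} outlines an approach to convergence rates for more general systems, by coupling and a generalized Lorden inequality. Our aim is a simpler proof of the theorem of \cite{Ver}, for which we know of no proof other than the original one.

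That proof has three stages. The first moment comes from the Lyapunov function $(1+x+y)^m$. Higher moments come from $(1+t)^k(1+x+y)^m$, whose drift has a positive part; this part is controlled by splitting the domain and using a higher power from the first stage. Small sets are then reached by repeated trials, with two sequences of stopping times, the strong Markov property and H\"older's inequality. Below, all three bounds follow from one application of Dynkin's formula to $(t+W)^m$ with an explicit function $W$. There is no remainder to estimate and there are no trials. The bounds are also somewhat stronger, see Remark~\ref{rem1}.

The general devices are known. Supermartingales of the form $(t+W)^m$ are a standard tool for passage-time moments and subgeometric ergodicity; see \cite{AIM,MW,DFG} and \cite[Section 4]{Hairer}. The exponential term in our $W$ is a barrier of the kind used in Hopf's maximum principle. The stationary distribution is constructed by a variant of the lower bound method of Lasota and Yorke \cite{LY}, applied to time averages as in \cite{EW}. What is added here is the choice of $W$, along with the observation that in this model it suffices to check a first-moment drift condition with the intensities divided by $m$. No result of these papers is used in the proof.

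\section{Setting}

A state is a vector $Z=(i,x;j,y)$ in ${\cal S}=(\{0,1\}\times[0,\infty))^2$. Here $i$ and $j$ are the regimes of the two elements ($0$ for work, $1$ for repair), and $x$ and $y$ are the times since their last switches. Between jumps of the right-continuous Markov process $Z_t$, both $x$ and $y$ grow at unit speed. The process jumps to $Z^{cn}=(1-i,0;j,y)$ with intensity $\lambda(Z)$, and to $Z^{nc}=(i,x;1-j,0)$ with intensity $\mu(Z)$. Its transition kernel is denoted by $P_t$.

\subsection*{Assumptions and notations}

As in \cite{Ver}, the functions $\lambda$ and $\mu$ are Borel, and for some constants $\gamma,\Gamma>0$,
\begin{equation}\label{ass}
\frac{\gamma}{1+x}\le\lambda(Z)\le\Gamma,\qquad
\frac{\gamma}{1+y}\le\mu(Z)\le\Gamma,\qquad Z\in{\cal S}.
\end{equation}
For a function $h$ on ${\cal S}$ and a real $m\ge1$, put
\begin{gather*}
Dh=\frac{\partial h}{\partial x}+\frac{\partial h}{\partial y},\qquad
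Jh(Z)=\lambda(Z)\bigl(h(Z^{cn})-h(Z)\bigr)+\mu(Z)\bigl(h(Z^{nc})-h(Z)\bigr),\\
L=D+J,\qquad L_m=D+\frac1m J.
\end{gather*}

\subsection*{Intensities and Dynkin's formula}

We use the usual construction of a piecewise-deterministic process \cite{Davis}, which does not require continuous intensities. On the event that exactly $n$ jumps of prescribed types occur in $[0,t]$, their times $t_1<\dots<t_n$ have the density
\begin{equation}\label{dens}
\exp\Bigl(-\int_0^t(\lambda+\mu)(Z_s)\,ds\Bigr)\prod_{l=1}^n\lambda_l(Z_{t_l-}),
\end{equation}
where $\lambda_l$ is $\lambda$ or $\mu$ according to the type of the $l$-th jump.

The operator $L$ is the extended generator \cite[Section 26]{Davis}. Namely, let $H(t,Z)$ be locally Lipschitz in $(t,x,y)$, and $C^1$ except at finitely many values of $x$ or $y$, where right derivatives are taken. Then, for any bounded stopping time $\sigma$,
\begin{equation}\label{dyn}
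\mathbb E_ZH(\sigma,Z_\sigma)=H(0,Z)+\mathbb E_Z\int_0^\sigma(\partial_t+L)H(s,Z_s)\,ds.
\end{equation}
No localization is needed: the intensities are bounded, and on $[0,t]$ the elapsed times exceed their initial values by at most $t$.

\section{Recurrence of the process}

Let
\[
V_m(Z)=(1+x+y)^m,\qquad \mathbb K=\{Z:\ V_m(Z)\le K\},\qquad
\tau=\inf\{t\ge0:\ Z_t\in\mathbb K\}.
\]
The exponents $m$ and $k$ below are real numbers.

\begin{theorem}\label{thm}
Assume (\ref{ass}) with $\gamma>2m\ge2$. For every $K>1$ there is a constant $B=B(\gamma,m,K)\ge0$, equal to zero for all large $K$, such that
\begin{equation}\label{main}
\mathbb E_Z\tau^m\le(x+y+B)^m,\qquad Z=(i,x;j,y)\in{\cal S}.
\end{equation}
In particular, the following bounds hold for all $Z$.

\medskip
1. (Case $k=0$, $K$ large) \ $\mathbb E_Z\tau\le V_m(Z)$.

\medskip
2. (Case $k>0$, $K$ large) \ If $m\ge k+1$, then $\mathbb E_Z\tau^{k+1}\le V_m(Z)$.

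\medskip
3. (Case $k>0$, any $K>1$) \ If $m\ge k+1$, then $\mathbb E_Z\tau^{k+1}\le(1\vee B)^{k+1}V_m(Z)$.

\medskip
\noindent
Moreover, under (\ref{ass}) with $\gamma>2$ the process has exactly one stationary distribution.
\end{theorem}

\begin{remark}\label{rem1}
This contains Theorem 1 of \cite{Ver}, where $m$ is called $m_0$. There, case 2 is stated for $m>1+2k$ with a constant factor, and case 3 for $m>1+k$. The level in case 3 is called arbitrary in \cite{Ver}, which has to be read as $K>1$. Indeed, $\mathbb K$ is empty for $K<1$. For $K=1$ it equals $\{x=y=0\}$ and is never reached from outside, since the elements do not switch simultaneously. The levels $K>1$ give all the sets $\{x+y\le\varepsilon\}$ with $\varepsilon>0$.
\end{remark}

\noindent
{\bf Proof. 1. The supermartingale.}
Suppose that $W=W(x,y)\ge0$ is nondecreasing in each variable, is as regular as (\ref{dyn}) requires, and satisfies
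\begin{equation}\label{drift}
L_mW\le-1\quad\mbox{outside }\mathbb K.
\end{equation}
Put $U=t+W$. Jumps do not increase $U$, and $v^m-u^m\le u^{m-1}(v-u)$ for $0\le v\le u$. Hence $J(U^m)\le U^{m-1}JW$, and
\[
(\partial_t+L)U^m\le mU^{m-1}(1+L_mW)\le0\quad\mbox{outside }\mathbb K.
\]
Since $U\ge t$, formula (\ref{dyn}) gives $\mathbb E_Z(t\wedge\tau)^m\le W(x,y)^m$. Letting $t\to\infty$, we get $\mathbb E_Z\tau^m\le W(x,y)^m$. So, to prove (\ref{main}), it suffices to find such a $W$ with $W\le x+y+B$.

\medskip
\noindent
{\bf 2. Large $K$.}
As $\gamma>2m$, we can define $a>0$ by $\gamma/m=2(1+1/a)^2$. Let
\[
f(x)=\min(x^2/a,\;x),\qquad F=f(x)+f(y),\qquad Q=\{Z:\ x<a,\ y<a\}.
\]
By (\ref{ass}),
\[
f'(x)-\frac{\lambda(Z)}{m}f(x)\le
\begin{cases}
\dfrac{2x}{a}-\dfrac{2}{1+x}\cdot\dfrac{x^2}{a}\le\dfrac2a, & x<a,\\[3mm]
1-\dfrac{\gamma}{m}\cdot\dfrac{a}{1+a}=-1-\dfrac2a, & x\ge a.
\end{cases}
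\]
Adding the same inequality for $y$ and $\mu$, we obtain
\begin{equation}\label{F}
L_mF\le-1+(1+4/a)\,1_Q\quad\mbox{on }{\cal S}.
\end{equation}
If $K\ge(1+2a)^m$, then $Q\subset\mathbb K$. So $W=F\le x+y$ satisfies (\ref{drift}), and (\ref{main}) holds with $B=0$.

\medskip
\noindent
{\bf 3. Any $K>1$.}
Write $K=(1+2r)^m$ with $r>0$, and let
\[
h=e^{-\beta(x+y)},\qquad \beta=3(1+r)/r^2.
\]
Outside $\mathbb K$ one of the elapsed times, say $x$, exceeds $r$. Since $\lambda/m\ge2/(1+x)$ and $e^{\beta x}-1\ge\beta^2x^2/2$, we have there
\[
\frac{L_mh}{h}=-2\beta+\frac{\lambda}{m}(e^{\beta x}-1)+\frac{\mu}{m}(e^{\beta y}-1)
\ge-2\beta+\frac{\beta^2r^2}{1+r}=\beta.
\]
Take $B=(1+4/a)e^{2a\beta}/\beta$, so that $B\beta h\ge(1+4/a)1_Q$. By (\ref{F}), the nondecreasing function
\[
W=F+B(1-h)\le x+y+B
\]
satisfies (\ref{drift}). This proves (\ref{main}). Cases 1--3 follow by Jensen's inequality: for $1\le k+1\le m$,
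\[
\mathbb E_Z\tau^{k+1}\le(x+y+B)^{k+1}\le(1\vee B)^{k+1}V_m(Z).
\]

\medskip
\noindent
{\bf 4. The stationary distribution.}
Let $\gamma>2$ and take $m=1$. Let $\nu$ be the uniform distribution on $\{(0,u;0,v):\ 0<u,v<1\}$. Then
\begin{equation}\label{minor}
P_2(Z,\cdot)\ge e^{-4\Gamma}(3+x+y)^{-4}\,\nu,\qquad Z\in{\cal S}.
\end{equation}
To see this, consider the paths on which each initially working element fails during $(0,1)$, the two elements are repaired at times $2-u$ and $2-v$ in $(1,2)$, and there are no other jumps in $[0,2]$. These paths end at $(0,u;0,v)$ and have at most four jumps. Along them both intensities lie between $(3+x+y)^{-1}$ and $\Gamma$. Integrating (\ref{dens}) over the jump times gives (\ref{minor}).

Note also that a finite measure $\rho$ with $\rho P_s\le\rho$ or $\rho P_s\ge\rho$ satisfies $\rho P_s=\rho$, because the two sides have equal mass.

\smallskip
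\emph{Uniqueness.} Let $\rho\ne0$ be the difference of two stationary distributions. Its positive and negative parts are nonzero and satisfy $\rho^\pm P_2\ge(\rho P_2)^\pm=\rho^\pm$, so $\rho^\pm=\rho^\pm P_2$. By (\ref{minor}), both dominate a positive multiple of $\nu$. This is impossible, as they are mutually singular.

\smallskip
\emph{Existence.} Start from $O=(0,0;0,0)$ and put $G_t=\int_0^tP_s(O,\cdot)\,ds$, so that $G_tP_s\le G_{t+s}$. By (\ref{dyn}) and (\ref{F}),
\[
0\le\mathbb E_OF(Z_t)\le-t+(1+4/a)\,G_t(Q).
\]
Since $Q$ is bounded, (\ref{minor}) now gives $G_{t+2}\ge G_tP_2\ge ct\nu$ with a constant $c>0$. For $T\ge4$, let $\pi_T$ be the largest measure lying below all the probability measures $G_t/t$, $t\ge T$, that is, their infimum in the lattice of measures. Then $\pi_T\ge c\nu/2$, and as $T\to\infty$ these measures increase to a nonzero measure $\pi$ of mass at most one. For $s\ge0$ and all $t\ge T$,
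\[
\pi_TP_s\le\frac{G_{t+s}}{t}\le\Bigl(1+\frac sT\Bigr)\frac{G_{t+s}}{t+s},
\qquad\mbox{whence}\qquad
\pi_TP_s\le\Bigl(1+\frac sT\Bigr)\pi_{T+s}.
\]
Letting $T\to\infty$, we get $\pi P_s\le\pi$, and therefore $\pi P_s=\pi$. Thus $\pi/\pi({\cal S})$ is a stationary distribution. \hfill$\square$

\begin{remark}
In steps 1--3 the upper bound in (\ref{ass}) serves only to justify (\ref{dyn}). This is why neither $B$ nor the threshold $(1+2a)^m$ for large $K$ depends on $\Gamma$.
\end{remark}

\subsection*{Note on convergence rate}

Rates of convergence to the stationary distribution are not part of the theorem of \cite{Ver}, and none is claimed here. Coupling approaches to them are outlined at the end of \cite{Ver} and in \cite{Zv2}.

\end{document}
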